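\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cd}{\mathcal{C}_\delta}
\newcommand{\NN}{\mathcal{NN}_{\mathbf{N},L}}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Err}{Err}

\begin{document}

\title[The price of continuous training]{The price of continuous training\\ ---\\ Why deep learning can miss stable networks that its own architecture contains}
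\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bastounis, Hansen and Vla\v{c}i\'{c} showed that a fixed architecture can force a classifier to be unstable although a larger network is stable. We prove that this paradox persists when the stable network lies inside the architecture being trained, has six layers and small integer weights, and can be read off from the data. The only property of training that we use is that, for a fixed random seed, the final weights depend continuously on the data. We exhibit a class of problems with $r$ samples in dimension $d$ for which $O(r+d^2)$ parameters suffice to represent a stable network, whereas continuous training needs about $rd/2$, and we determine this threshold exactly. Far below it, every accurate procedure has a training set on which almost all of its decisions are reversed by an arbitrarily small change in one coordinate. Such training sets are reached from typical ones by altering a vanishing fraction of the entries. The model, the loss and the running time are unrestricted. We also prove a converse. For any family of networks described by $b$ bits, continuous training with $O(bd^3)$ degrees of freedom comes within any fixed tolerance of the best stability radius in the family, on every training set of every size. Its output is a ReLU network of polynomial size. Thus, in the worst case, polynomial overparameterisation is both necessary and sufficient for continuous training to find stable networks.
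\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Trained neural networks (NNs) can be highly accurate and still change their decisions under tiny perturbations of the input \cite{Szegedy}. Bastounis, Hansen and Vla\v{c}i\'{c} \cite{BHV} connected this phenomenon with Smale's 18th problem on the limits of artificial intelligence \cite{Smale}, and cast it as a paradox: networks that are both stable and accurate exist, but deep learning (DL) does not return them.

In their instability theorem the stable network is necessarily too large for the architecture being trained. Inside that architecture there is nothing stable to find. The same is true of the laws of robustness \cite{BS,Shmalo,vonBerg}, which say that small models cannot be stable. This leaves open the sharper form of the paradox.
\begin{quote}
\emph{Suppose that the architecture being trained contains a stable and accurate network, and that this network is easy to write down. Can the methodology of DL itself prevent us from finding it? If so, how much larger must the architecture be?}
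\end{quote}
We answer the first question affirmatively and the second up to a polynomial factor. The barrier is topological. Once the seed and the number of steps are fixed, gradient-based training of a smooth model is a composition of continuous maps, so it is continuous in the data. Training of ReLU networks is a limit of such maps. A small stable network, on the other hand, may have to choose among many equally good features, and this choice cannot be made continuously.

\subsection{Main theorems -- A topological barrier and the cost of removing it}

\begin{itemize}[leftmargin=*]
\item[(I)] {\bf Theorem \ref{thm:barrier}}: There are maximally separated classification problems for which a standard fully connected architecture contains a stable network, while every continuous training procedure for that architecture is inaccurate or unstable on one of them. The failure persists until the number of parameters has grown by a factor proportional to the input dimension.

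\item[(II)] {\bf Theorem \ref{thm:typical}}: Failure occurs close to almost every training set of the random model that we consider. With $P$ parameters and $r$ samples in dimension $d$, it suffices to alter a fraction of about $\sqrt{P/(rd)}$ of the entries, up to a logarithm.

\item[(III)] {\bf Theorem \ref{thm:cure}}: The barrier can always be removed at polynomial cost. Every ReLU architecture has an enlargement, independent of the number of samples, that can be trained continuously to be almost as stable as the best network in the original architecture.
\end{itemize}

The results are unconditional. As in other impossibility theorems for algorithms, the bad training set depends on the procedure. Here it also depends on the seed, and \S\ref{sec:interpret} explains why this is unavoidable.

\section{Main Results I -- Continuous training misses stable networks\\ in its own architecture}\label{sec:I}

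A \emph{training set} $\T$ is a finite nonempty list of points $x^j\in[0,1]^d$ with labels $y^j\in\{0,1\}$. A function $\phi:[0,1]^d\to\R$ classifies by comparison with $1/2$. It \emph{misclassifies} a point with label $y$ if the point belongs to
\[
\Err_y(\phi)=\{x\in[0,1]^d : (2y-1)(\phi(x)-1/2)\le 0\}.
\]
The \emph{stability radius} of $\phi$ on $\T$ is
\begin{equation}\label{eq:rad}
\rad(\phi,\T)=\min_j \dist_\infty\big(x^j,\Err_{y^j}(\phi)\big),
\end{equation}
where the distance to the empty set is taken to be $1$. As in \cite{BHV}, $\NN$ denotes the fully connected networks with activation $\rho(t)=\max\{t,0\}$, $L\ge2$ affine layers and dimensions $\mathbf N=(N_L=1,N_{L-1},\dots,N_0=d)$. Logarithms are natural, and $C$ denotes absolute constants.

\begin{definition}[Continuous training]\label{def:training}
A \emph{model with $P$ parameters} is an arbitrary family $\{\phi_\theta\}_{\theta\in\R^P}$ of real functions on $[0,1]^d$. A \emph{continuous training procedure} on a collection $\mathcal C$ of training sets is a map $\Gamma:\mathcal C\to\R^P$ that is continuous in the points $x^j$ when their number and labels are fixed.
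\end{definition}

No regularity of $\theta\mapsto\phi_\theta$ is assumed. Only the output of $\Gamma$ is counted in $P$, so the procedure may use unlimited time and memory.

We now describe the classification problems. Fix integers $n,\ell\ge1$ and a number $\delta\in(0,1)$, which should be thought of as tiny. Put
\[
\kappa=2^\ell,\qquad k=\kappa^2,\qquad r=2k,\qquad d=2\ell+n+1 .
\]
Each training set has one pair of points for every $i\in\{0,1\}^{2\ell}$:
\begin{equation}\label{eq:data}
x^{i,1}=(i,\,v^i,\,h^i)\ \text{ with label }1,\qquad
x^{i,0}=(i,\,\mathbf 1-v^i,\,0)\ \text{ with label }0 .
\end{equation}
Here $v^i\in[0,1]^n$ and $h^i\in[\delta,1]$. Let $\Cd$ consist of the training sets \eqref{eq:data} in which, for each $i$, either $v^i$ has a coordinate in $\{0,1\}$ or $h^i=1$. Any two points of such a set are at $\ell^\infty$ distance $1$, the largest distance in the cube. We call the set \emph{clean} if $v^i\in\{0,1\}^n$ and $h^i=\delta$ for all $i$. In a clean set, the two points of each pair are distinguished by $n$ strong features and by one faint feature, the last coordinate. We write $\mathbf e_d$ for the last unit vector.

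\begin{theorem}[Instability despite a stable NN in the same architecture]\label{thm:barrier}
Let $0<R<1/2$.
\begin{itemize}[leftmargin=*]
\item[(i)] \underline{\emph{Accuracy is free}}. Every class $\NN$ contains a single network that classifies all training sets in $\Cd$ correctly.

\item[(ii)] \underline{\emph{Small stable networks exist}}. Let $L\ge6$ and $N_1,\dots,N_5\ge3(n+\kappa)$. For every $\T\in\Cd$ there is $\psi\in\NN$ such that
\[
\psi(x)=y\quad\text{whenever } \|x-x^{i,y}\|_\infty\le R .
\]
Its weights and biases are integers of size at most $C(d+(1-2R)^{-1})$.

\item[(iii)] \underline{\emph{Continuous training does not find them}}. Let $\Gamma$ be any continuous training procedure on $\Cd$, for any model with $1\le P<kn$ parameters. There is $\T\in\Cd$, with $h^i=\delta$ for all but at most $\lfloor P/n\rfloor$ indices $i$, for which $\phi=\phi_{\Gamma(\T)}$ has the following properties.
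\begin{itemize}
\item[(a)] At least $r/2-\lfloor P/n\rfloor$ training points are misclassified after a change of size at most $\delta$ in their last coordinate.
\item[(b)] If $\Gamma$ makes at most $m_\Gamma$ training errors on every member of $\Cd$, then $\phi$ misclassifies at least $r-2\lfloor P/n\rfloor-m_\Gamma$ of the $r$ points
\[
x^{i,1}-\delta\mathbf e_d\ \text{ with label }1,\qquad x^{i,0}+\delta\mathbf e_d\ \text{ with label }0 .
\]
\end{itemize}

\item[(iv)] \underline{\emph{The threshold is exact}}. For $P=kn$ there are a model and a continuous training procedure that return a network as in {\rm(ii)} for every $\T\in\Cd$.
\end{itemize}
\end{theorem}

The threshold $kn$ equals $(1-o(1))\,rd/2$ when $\log r=o(d)$. The next theorem locates the bad training sets. For $1\le P<D$ and $p\in(0,1)$, write
\[
\lambda(P,D,p)=2\sqrt{\frac PD\log\frac{eD}{P}}+\sqrt{\frac{\log(1/p)}{2D}} .
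\]

\begin{theorem}[Typical data are close to failure]\label{thm:typical}
Let $p\in(0,1)$.
\begin{itemize}[leftmargin=*]
\item[(i)] \underline{\emph{Loss of stability}}. Let $\Gamma$ be as in Theorem \ref{thm:barrier}{\rm(iii)}, and draw a clean training set uniformly at random. With probability at least $1-p$, the set $\T$ in Theorem \ref{thm:barrier}{\rm(iii)} can be chosen so that at most a fraction $\lambda(P,kn,p)$ of its entries $v^i_j$ differ from those drawn.

\item[(ii)] \underline{\emph{Loss of memorisation}}. Let $k$ and $d$ be arbitrary. Draw $2k$ points independently from any product distribution on $[0,1]^d$, and give the first $k$ the label $1$ and the others the label $0$. Let $\Gamma$ be continuous on all training sets with these labels, for any model with $1\le P<kd$ parameters. With probability at least $1-p$, one can alter at most a fraction $\lambda(P,kd,p)$ of the $2kd$ coordinates so that the model trained on the altered set misclassifies at least half of that set.
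\end{itemize}
\end{theorem}

\begin{remark}[Which algorithms are covered]\label{rem:covered}
Fix the initialisation, the order of the batches and the number of steps. If the activation and the loss are continuously differentiable, then gradient descent, stochastic gradient descent, momentum methods and Adam satisfy Definition \ref{def:training}. The softplus, GELU and SiLU activations $\sigma$ satisfy $\sigma(At)/A\to\rho(t)$ uniformly as $A\to\infty$. Hence, with these activations too, the architecture in Theorem \ref{thm:barrier}(ii) contains a network that is correct on all the balls of radius $R$.

Backpropagation through ReLU units, and the sign steps of adversarial training \cite{Madry}, are naturally multivalued: one may use any $\rho'(0)\in[0,1]$ and any $\operatorname{sgn}(0)\in[-1,1]$. Both theorems then hold for at least one admissible run; see \S\ref{sec:kinks}. Procedures with hard data-dependent decisions, such as pruning by magnitude, are not covered.
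\end{remark}

\subsection{Interpreting Theorems \ref{thm:barrier} and \ref{thm:typical}}\label{sec:interpret}

\begin{itemize}[leftmargin=*]
\item[(I)] \underline{\emph{Existence and trainability differ by a factor of the dimension}}. Take $n=\kappa$, so that $d\sim n$ and $r=2n^2$. The fully connected architecture with six layers and width $6n$ has at most $200n^2$ parameters. For every problem in $\Cd$ it contains a network with stability radius at least $0.49$. Yet any continuous procedure that trains it to zero error throughout $\Cd$ has a training set on which all but a fraction $200/n$ of the decisions are reversed by $\pm\delta\mathbf e_d$. Avoiding instability requires $n^3$ parameters. The fraction of entries altered in Theorem \ref{thm:typical}(i) is $O(\sqrt{\log n/n})$ for fixed $p$.

\item[(II)] \underline{\emph{The false structure is forced}}. It has been proposed that instability arises because training picks up a feature that correlates with the label but is itself fragile \cite{TAH,Ilyas,BHV}. In Theorem \ref{thm:barrier}(iii)(b) this is a conclusion. On almost all pairs the decision follows the faint coordinate, although the architecture could have used the strong ones.

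\item[(III)] \underline{\emph{A better optimiser does not help}}. The bound is unaffected by the loss, the regulariser, the step sizes, the training time or continuous data augmentation. It even applies if one first trains a huge stable network and then distils it into $P$ parameters by gradient descent, since the composite procedure is continuous.

\item[(IV)] \underline{\emph{The barrier is methodological}}. The network in Theorem \ref{thm:barrier}(ii) is found by scanning each pair for one coordinate in which its points are far apart. This takes linear time, but it is a discontinuous operation.

\item[(V)] \underline{\emph{The role of the seed}}. Concatenating outputs shows that a single training set satisfies Theorem \ref{thm:barrier}(iii)(b) for any $S$ prescribed seeds, with $P$ replaced by $SP$. Continuity alone cannot give a training set that defeats most seeds. Indeed, one can lay a fine, randomly shifted grid over the space of training sets, use one stable network in each cell, and interpolate in thin layers along the walls. Any fixed training set then avoids these layers with high probability. Theorem \ref{thm:typical} shows that an adversary who knows the seed nevertheless needs to change very little.
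\end{itemize}

\section{Main Results II -- Polynomial overparameterisation always suffices}\label{sec:II}

At the threshold in Theorem \ref{thm:barrier} the parameters are numerous enough to store essentially the whole training set. If this were always necessary, then no architecture would be safe once the sample was large enough, however simple the underlying problem.
\begin{quote}
\emph{Is the size needed for continuous training controlled by the size of the stable network, regardless of the amount of data?}
\end{quote}
The answer is yes. A continuous mixture of all nearly optimal networks is easy to define, but it may have exponentially many components. The point of the next theorem is that the mixture can be compressed without losing continuity.

\begin{theorem}[Continuous training can compete with any architecture]\label{thm:cure}
Let $\NN$ have $W$ weights and biases, let $\emptyset\ne\mathcal H\subseteq\NN$, and let $\eta\in(0,1)$. Put
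\[
b=\min\big\{\log(2|\mathcal H|),\ W^2+Wd\log(2/\eta)\big\}.
\]
There is an integer
\[
K\le C\,b\,\big(d\log(2/\eta)\big)^3
\]
and there are a model $\{\psi_\xi\}_{\xi\in\R^K}$ and a continuous training procedure $\Gamma$, defined on all training sets of all sizes, with the following properties.
\begin{itemize}[leftmargin=*]
\item[(i)] \underline{\emph{Near-optimal stability}}. For every training set $\T$,
\[
\rad\big(\psi_{\Gamma(\T)},\T\big)\ \ge\ \sup_{\phi\in\mathcal H}\rad(\phi,\T)-\eta .
\]
\item[(ii)] \underline{\emph{One fixed ReLU architecture}}. Each $\psi_\xi$ is a ReLU network with $L+2$ layers, built from $K$ parallel copies of the architecture $(\mathbf N,L)$. It uses at most $CKW$ weights and biases, in fixed positions, and these are continuous functions of $\xi$, hence of the training data.
\end{itemize}
\end{theorem}

If $\mathcal H$ consists of all networks with 64-bit weights, then $b=O(W)$. The choice $\mathcal H=\NN$, with arbitrary real weights, is also allowed.

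\subsection{How sharp is the bound?}
The networks in Theorem \ref{thm:barrier}(ii) come from a family with at most $(2n+1)^k$ members. Take $R=0.4$, $\delta=0.1$, $\eta=1/4$ and $n\ge2\ell+1$. By Theorem \ref{thm:barrier}(iii)(a), any continuous procedure with property (i) of Theorem \ref{thm:cure} for this family needs $kn\ge bd/(C\log d)$ parameters. At tolerance $1/4$, the worst-case number of continuously trained parameters per bit of description therefore lies between
\[
\frac{d}{C\log d}\qquad\text{and}\qquad Cd^3 .
\]
We do not know the exact exponent. We also make no claim about running time: Theorem \ref{thm:cure} shows that continuity ceases to be an obstruction, and does not say that gradient descent succeeds.

The question of obtaining stable networks from robust optimisation problems is raised in \cite[\S4(v)]{BHV}. Maximising \eqref{eq:rad} is such a problem. Our theorems show that its approximate solutions cannot in general be selected continuously within the given architecture, and that they can be after a polynomial enlargement.

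\subsection{Bits and continuous parameters in general}
The main step in the proof is a continuous version of Maurey's sparsification lemma in the supremum norm, Proposition \ref{prop:maurey}. It has a consequence that does not involve networks: whatever can be encoded with few bits can be encoded continuously with few real numbers, losing only a constant factor in accuracy.

\begin{corollary}\label{cor:metric}
Let $X$ be a metric space covered by $M\ge2$ closed balls of radius $\eta>0$. There is a continuous map $X\to\R^K$, with $K\le C\log^4M$, all of whose fibres have diameter at most $8\eta$.
\end{corollary}

\section{Connection to previous work}

\begin{itemize}[leftmargin=*]
\item[(i)] {\bf\emph{Existence versus computation}}. The question studied here, and the device of a faint coordinate that reveals the label, are taken from \cite{BHV}. A similar device appears in \cite{BLPR,DNV}. In \cite{BGH} stable and unstable networks are shown to coexist in one architecture, which leaves open whether training must select an unstable one. Non-computability results for stable networks in inverse problems are given in \cite{CAH}, and obstructions to computing or smoothly selecting loss minimisers in \cite{LBK,Heintz}. Theorem \ref{thm:barrier} does not ask the procedure to minimise anything, and lets it choose its own model.

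\item[(ii)] {\bf\emph{Laws of robustness}}. The quantity $rd$ is familiar from the law of Bubeck and Sellke \cite{BS} for models with controlled parameterisations. See \cite{Shmalo} for two-layer networks with arbitrary weights, \cite{vonBerg} for discontinuous classifiers, and \cite{KMY} for robust memorisation. These lower bounds exclude the existence of a small stable model. Ours applies where one exists, and needs no assumption on the parameterisation.

\item[(iii)] {\bf\emph{Barriers for algorithms}}. Stable classifiers can be hard to learn efficiently in the statistical query model or under cryptographic assumptions \cite{BLPR,DNV}. Our problems are computationally trivial. Gradient flow on two-layer networks is known to converge to unstable solutions on certain data for which stable ones exist \cite{VYS,FVBS}. Those results concern one algorithm and one depth, but unlike ours they need no adversarial choice of the training set.

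\item[(iv)] {\bf\emph{Approximation theory}}. DeVore, Howard and Micchelli \cite{DHM} used the Borsuk--Ulam theorem to bound approximation with continuous parameter selection. Yarotsky \cite{Yar} showed that very deep networks with high-precision weights beat such bounds. Our separation occurs at depth six with small integer weights. For subsets of a Hilbert space, Cohen, DeVore, Petrova and Wojtaszczyk \cite{CDPW} proved that $O(\log M)$ continuous parameters suffice in the setting of Corollary \ref{cor:metric}, up to the constant in the accuracy. Stability is a requirement in the supremum norm, and passing to that norm is the main difficulty in Theorem \ref{thm:cure}.

\item[(v)] {\bf\emph{Proof techniques}}. Spheres of learning problems are used in the study of replicability \cite{CCMY}, and are developed systematically in \cite{CMW}, including spheres obtained from products of classes. Our sphere is the one from Pinkus's proof \cite{Pinkus} of the Hobby--Rice theorem. Lemma \ref{lem:ties} is an elementary discrete analogue of Gromov's waist inequality \cite{Gromov}. Without continuity, Proposition \ref{prop:maurey} is a standard sampling fact \cite{Pisier,LY}. Our proof combines Maurey's method, the use of the Johnson--Lindenstrauss lemma in \cite{CDPW}, coloured covers as in \cite{Ostrand}, and multiplicative weights \cite{FS}. Boosted majorities were applied to robust learning in \cite{MHS}.
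\end{itemize}

\section{Proofs of the main results}

\subsection{Standard tools}
We write $c(t)=\rho(t)-\rho(t-1)$ for the projection of $\R$ onto $[0,1]$. Besides Tietze's extension theorem, we use the following facts.
\begin{itemize}[leftmargin=*]
\item[(T1)] \emph{Borsuk--Ulam} \cite{Mat}. For every continuous $F:S^P\to\R^P$ there is $\xi$ with $F(\xi)=F(-\xi)$.
\item[(T2)] \emph{Concentration} \cite{McD}. If $f:\{\pm1\}^D\to\R$ is $1$-Lipschitz in Hamming distance, then under the uniform measure each of the events $f-\mathbb Ef\ge u$ and $f-\mathbb Ef\le-u$ has probability at most $e^{-2u^2/D}$, for $u\ge0$. If a random variable $Y$ takes values in $[-A,A]$, then $\mathbb Ee^{Y-\mathbb EY}\le e^{A^2/2}$.
\item[(T3)] \emph{Johnson--Lindenstrauss} \cite{JL}. For a finite nonempty subset $\mathcal P$ of a Euclidean space there is a linear map into $\R^m$, with $1\le m\le C\log(2|\mathcal P|)$, that multiplies each distance in $\mathcal P$ by a factor in $[1/2,2]$.
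\item[(T4)] \emph{Sign patterns} \cite{Warren,Alon}. A list of $q\ge1$ real polynomials of degree at most $\Delta\ge1$ in $W$ variables takes at most $(C\Delta q)^W$ sign vectors in $\{-1,0,1\}^q$.
\end{itemize}

\subsection{The lemma common to Theorems \ref{thm:barrier} and \ref{thm:typical}}

Let $1\le P<D$ and let $G:[-1,1]^D\to\R^P$ be continuous. Call $t\in[-1,1]^D$ a \emph{tie} if $G(t)=G(-t)$ and $|t_j|=1$ for all but at most $P$ indices $j$.

\begin{lemma}\label{lem:ties}
Let $B$ be a set of ties that contains at least one of $t$ and $-t$ for every tie $t$. Then $B\ne\emptyset$. Moreover, if $\sigma$ is uniform on $\{\pm1\}^D$, then with probability at least $1-p$ some $t\in B$ differs from $\sigma$ in at most $\lambda(P,D,p)D$ coordinates.
\end{lemma}

\begin{proof}
For $\xi=(\xi_0,\dots,\xi_P)\in S^P$, divide $[0,D]$ into consecutive intervals of lengths $D\xi_0^2,\dots,D\xi_P^2$. Let $g_\xi$ equal $\operatorname{sgn}\xi_a$ on the $a$th interval, and put
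\[
t(\xi)_j=\int_{j-1}^j g_\xi,\qquad j=1,\dots,D .
\]
The map $\xi\mapsto g_\xi$ is continuous into $L^1$, since the sign on an interval can change only when its length vanishes. Thus $t:S^P\to[-1,1]^D$ is continuous and odd.

Let $\tau(\xi)_j\in\{\pm1\}$ be the value of $g_\xi$ immediately to the right of $j-1$. Then $t(\xi)_j=\tau(\xi)_j$ unless one of the $P$ division points lies in $(j-1,j)$. Also, $\tau(\xi)$ belongs to the set $\Sigma$ of sign sequences with at most $P$ sign changes, and
\[
|\Sigma|=2\sum_{a=0}^P\binom{D-1}{a}\le2(eD/P)^P .
\]

Let $V$ be the set of vertices of the cube that differ from some element of $B$ in at most $P$ coordinates. Fix any $\sigma\in\{\pm1\}^D$ and write $\odot$ for the coordinatewise product. By (T1) applied to $\xi\mapsto G(\sigma\odot t(\xi))$, there is $\xi$ for which $\sigma\odot t(\xi)$ is a tie. Replacing $\xi$ by $-\xi$ if necessary, we may assume that this tie is in $B$. Hence $B\ne\emptyset$ and $\sigma\odot\tau(\xi)\in V$. It follows that the sets $\tau\odot V$, $\tau\in\Sigma$, cover $\{\pm1\}^D$. In particular, $V$ has measure at least $1/|\Sigma|$.

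Let $f$ be the Hamming distance to $V$. The lower tail bound in (T2), with $u=\mathbb Ef$, gives
\[
\mathbb Ef\le\sqrt{\tfrac12D\log|\Sigma|}\le\sqrt{DP\log(eD/P)} .
\]
By the upper tail bound, $f(\sigma)\le\mathbb Ef+\sqrt{D\log(1/p)/2}$ with probability at least $1-p$. Passing from $V$ to $B$ changes at most $P\le\sqrt{DP\log(eD/P)}$ further coordinates.
\end{proof}

\subsection{Proof of Theorem \ref{thm:barrier}}

\emph{Proof of} (i). The function $x\mapsto x_d/\delta$ vanishes at each $x^{i,0}$ and is at least $1$ at each $x^{i,1}$. On the cube it is realised with one neuron in each layer.

\smallskip
\emph{Proof of} (ii). Let $A$ be the least odd integer with $A\ge(1-2R)^{-1}$, and put
\[
z_j=c\big(A(x_j-\tfrac12)+\tfrac12\big),\qquad j=1,\dots,d .
\]
Then $z_j\in[0,1]$, with $z_j=0$ if $x_j\le R$ and $z_j=1$ if $x_j\ge1-R$. Define
\[
\zeta_j=z_{2\ell+j},\qquad \zeta_{n+j}=1-z_{2\ell+j}\quad(1\le j\le n),\qquad \zeta_{2n+1}=z_d .
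\]
If $v^i$ has a coordinate in $\{0,1\}$, let $j$ be the first one, and set $J(i)=j$ if $v^i_j=1$ and $J(i)=n+j$ if $v^i_j=0$. Otherwise $h^i=1$, and we set $J(i)=2n+1$. Whenever $\|x-x^{i,y}\|_\infty\le R$ we then have
\[
(z_1,\dots,z_{2\ell})=i\qquad\text{and}\qquad\zeta_{J(i)}=y .
\]
It remains to compute $\zeta_{J(i)}$ on such inputs. Write $i=(i',i'')$ with $i',i''\in\{0,1\}^\ell$. Layer~1 has $2d$ neurons, of which all the $z_j$ are affine functions. Each of layers 2, 3 and 4 uses $n+1$ neurons to copy $z_{2\ell+1},\dots,z_d$. The other neurons are as follows.

\begin{itemize}[leftmargin=*]
\item Layer 2 contains, for each $\alpha\in\{0,1\}^\ell$, the two neurons
\[
p_\alpha=\rho\Big(1-\sum_{j=1}^\ell|z_j-\alpha_j|\Big),\qquad
p'_\alpha=\rho\Big(1-\sum_{j=1}^\ell|z_{\ell+j}-\alpha_j|\Big).
\]
Their arguments are affine in $z\in[0,1]^d$, because $\alpha_j\in\{0,1\}$. They are the indicators of $i'=\alpha$ and of $i''=\alpha$.

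\item Layer 3 contains, for each $\beta\in\{0,1\}^\ell$, the neuron
\[
\rho\Big(\sum_\alpha J(\alpha,\beta)\,p_\alpha-(2n+1)(1-p'_\beta)\Big).
\]
It equals $J(i)$ if $\beta=i''$ and vanishes otherwise. So these $\kappa$ neurons sum to $J(i)$.

\item Layer 4 contains $u_j=\rho(J(i)-j)$ for $0\le j\le2n$. With $u_{2n+1}=u_{2n+2}=0$, the expression $\chi_j=u_{j-1}-2u_j+u_{j+1}$ is the indicator of $J(i)=j$, for $1\le j\le2n+1$.

\item Layer 5 contains $\rho(\zeta_j+\chi_j-1)$ for $1\le j\le2n+1$. These neurons sum to $\zeta_{J(i)}$.
\end{itemize}
The five widths are $2n+4\ell+2$, $n+1+2\kappa$, $n+1+\kappa$, $3n+2$ and $2n+1$. All are at most $3(n+\kappa)$, since $2\ell\le\kappa$. Unused neurons receive zero weights, and any further layers copy the nonnegative output. The weights and biases are integers of the stated size.

\smallskip
\emph{Proof of} (iii). Let $D=kn$. Write $t\in[-1,1]^D$ as a list of blocks $t^i\in[-1,1]^n$, and let $\T(t)$ be the training set \eqref{eq:data} given by
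\[
v^i_j=c\big(t^i_j+\tfrac12\big),\qquad h^i=\delta+(1-\delta)\,c\big(2-2\|t^i\|_\infty\big).
\]
If $\|t^i\|_\infty\ge1/2$, then $v^i$ has a coordinate in $\{0,1\}$. Otherwise $h^i=1$. Thus $\T(t)\in\Cd$, and $G(t)=\Gamma(\T(t))$ is a continuous map into $\R^P$. Replacing $t$ by $-t$ replaces each $v^i$ by $\mathbf 1-v^i$ and leaves each $h^i$ unchanged.

Let $t$ be a tie of $G$, and let $\phi$ be the common trained model for $\T(t)$ and $\T(-t)$. Put $I=\{i:\|t^i\|_\infty=1\}$. Each block outside $I$ has $n$ coordinates of modulus less than $1$, so
\[
|I|\ge k-\lfloor P/n\rfloor .
\]
For $i\in I$ we have $h^i=\delta$, and the two training sets contain the following points:
\begin{equation}\label{eq:table}
\begin{array}{c|cc}
 &\text{label }1&\text{label }0\\ \hline
\T(t)&(i,v^i,\delta)&(i,\mathbf 1-v^i,0)\\
\T(-t)&(i,\mathbf 1-v^i,\delta)&(i,v^i,0)
\end{array}
\end{equation}

Set the last coordinate of these points to $0$. The two rows then contain the same points with opposite labels. Each of these $2|I|$ points is therefore misclassified by $\phi$ in at least one row. Hence one of $\T(t)$ and $\T(-t)$ has at least $|I|$ misclassified perturbed points, and satisfies (a).

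Next, subtract $\delta\mathbf e_d$ from the point with label $1$ in either row of \eqref{eq:table}, and add it to the point with label $0$. This produces the two points of the other row, with their labels reversed. The model $\phi$ classifies all but at most $m_\Gamma$ points of the other training set correctly. It therefore misclassifies at least $2|I|-m_\Gamma$ of the perturbed points. So both $\T(t)$ and $\T(-t)$ satisfy (b).

Let $B$ be the set of ties $t$ for which $\T(t)$ has all the properties in (iii). We have shown that $B$ satisfies the hypothesis of Lemma \ref{lem:ties}. Thus $B\ne\emptyset$.

\smallskip
\emph{Proof of} (iv). The function $J$, and hence the network in (ii), depends only on $v=(v^i)_i\in\R^{kn}$. Let $\Gamma(\T)=v$ and let $\phi_v$ be that network, with $\phi_v=0$ for $v\notin[0,1]^{kn}$. \qed

\subsection{Proof of Theorem \ref{thm:typical}}

For (i), use the map $G$ and the set $B$ from the preceding proof. If $\sigma$ is uniform on $\{\pm1\}^{kn}$, then $\T(\sigma)$ is a uniformly random clean training set. The entry $v^i_j$ depends only on $t^i_j$. So the claim follows from Lemma \ref{lem:ties}.

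For (ii), denote the points with label $y$ by $x^{1,y},\dots,x^{k,y}$. Let $a^i_j\ge b^i_j$ be the two numbers $x^{i,1}_j$ and $x^{i,0}_j$ in decreasing order. For $t\in[-1,1]^{kd}$, let $\T(t)$ consist of the points with coordinates
\[
x^{i,y}_j(t)=\frac{a^i_j+b^i_j}{2}+(2y-1)\,t^i_j\,\frac{a^i_j-b^i_j}{2} .
\]
The law of the sample is invariant under exchanging any single pair of entries $x^{i,1}_j$, $x^{i,0}_j$. Conditionally on $(a,b)$, the sample is therefore distributed as $\T(\sigma)$ with $\sigma$ uniform on $\{\pm1\}^{kd}$. We prove the bound under this conditional law. It has finite support, so no measurability assumption on the model is needed.

Put $G(t)=\Gamma(\T(t))$. The sets $\T(t)$ and $\T(-t)$ consist of the same points with opposite labels. If $t$ is a tie, the common trained model misclassifies at least $k$ points of one of them. Apply Lemma \ref{lem:ties}, with $D=kd$, to the set of ties $t$ for which this happens on $\T(t)$. Each coordinate of $t$ affects two of the $2kd$ entries, which gives the stated fraction. \qed

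\subsection{Multivalued procedures}\label{sec:kinks}

We justify the second paragraph of Remark \ref{rem:covered}. Consider a fixed finite sequence of continuous operations and evaluations of $\rho'$ and $\operatorname{sgn}$. Let $\Gamma(\T)$ be the set of outputs obtained when each evaluation at $0$ may return any value in $[0,1]$ or $[-1,1]$, respectively. Let $\Gamma_q$ be the continuous procedure that uses $c(qu)$ in place of $\rho'(u)$ and $c(qu)-c(-qu)$ in place of $\operatorname{sgn}(u)$. By induction over the steps, all its intermediate values are bounded uniformly in $q$ and in the training set.

In the proof of Lemma \ref{lem:ties}, apply (T1) to each $\Gamma_q$, obtaining points $\xi_q\in S^P$. Pass to a subsequence along which $\xi_q$ converges, to $\xi$ say, and all intermediate values of the two corresponding runs converge. The limits are admissible runs. Indeed, an evaluation whose argument has a nonzero limit converges to the correct value, and every other evaluation converges to a value in the permitted interval. Hence $t=\sigma\odot t(\xi)$ satisfies
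\[
\Gamma(\T(t))\cap\Gamma(\T(-t))\ne\emptyset .
\]
Use this condition in place of $G(t)=G(-t)$ in the definition of a tie, and take $\phi$ from a common output. The rest of each proof is unchanged, with $m_\Gamma$ bounding the training errors of all admissible runs.

\subsection{Continuous sparsification -- The tool behind Theorem \ref{thm:cure}}

The next proposition replaces a point of a convex hull by a short convex combination with $K$ slots. A slot changes its occupant only while its weight is zero.

\begin{proposition}\label{prop:maurey}
Let $Z$ be a finite set with $|Z|\ge2$, and let $a_1,\dots,a_M\in[0,1]^Z$. For some $K\le C\log(2M)\log^3|Z|$ there are
\begin{itemize}[leftmargin=*]
\item a continuous map $E:\conv\{a_1,\dots,a_M\}\to\R^K$,
\item continuous functions $w_1,\dots,w_K:\R^K\to[0,1]$ with sum $1$, and
\item functions $h_1,\dots,h_K:\R^K\to\{1,\dots,M\}$, where the restriction of $h_\nu$ to the closed support of $w_\nu$ is locally constant,
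\end{itemize}
such that every $g\in\conv\{a_1,\dots,a_M\}$ satisfies, with $\xi=E(g)$,
\begin{equation}\label{eq:maurey}
\sum_{\nu=1}^K w_\nu(\xi)\,a_{h_\nu(\xi)}(z)\le g(z)+\tfrac14\qquad\text{for all }z\in Z .
\end{equation}
\end{proposition}

\begin{proof}
We will run the multiplicative weights method. Its usual best-response step is discontinuous. However, the distributions that it can visit form a set of small entropy in a Hilbert space, and on this set we can choose approximate best responses continuously. Put
\[
q=\lceil144\log|Z|\rceil,\qquad \Lambda=q/6,\qquad\beta=1/480,\qquad
U=\Lambda\conv\{\pm a_1,\dots,\pm a_M\}.
\]
For $u\in U$, let $\mu_u$ be the probability vector on $Z$ proportional to $e^{u(z)}$. Then $\sqrt{\mu_u}$ is a unit vector in $\ell^2(Z)$.

\smallskip
\emph{Step 1: A small net.} Let $s=\lceil4\Lambda^2/\beta^2\rceil$. Let $\mathcal P$ be the set of vectors $\sqrt{\mu_{\hat u}}$, where $\hat u$ is an average of $s$ vectors from $\{\pm\Lambda a_h\}$, with repetitions allowed. Then $|\mathcal P|\le(2M)^s$. We claim that for every $u\in U$,
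\begin{equation}\label{eq:net}
\min_{\pi\in\mathcal P}\|\sqrt{\mu_u}-\pi\|_2<\beta .
\end{equation}
Write $u$ as the mean of a random vector with values in $\{\pm\Lambda a_h\}$. Let $\hat u$ be the average of $s$ independent copies, and put $\Delta=\hat u-u$. For every $z$, (T2) gives $\mathbb Ee^{\Delta(z)}\le e^{\Lambda^2/(2s)}\le e^{\beta^2/8}$, and Jensen's inequality gives $\mathbb Ee^{\Delta(z)/2}\ge1$. The vector $f=\sqrt{\mu_u}\,e^{\Delta/2}$ therefore satisfies
\[
\mathbb E\|f-\sqrt{\mu_u}\|_2^2=\sum_z\mu_u(z)\,\mathbb E\big(e^{\Delta(z)/2}-1\big)^2\le e^{\beta^2/8}-1<\beta^2/4 .
\]
Choose an outcome with $\|f-\sqrt{\mu_u}\|_2<\beta/2$. Then $|\|f\|_2-1|<\beta/2$, so $f/\|f\|_2=\sqrt{\mu_{\hat u}}$ is at distance less than $\beta$ from $\sqrt{\mu_u}$. This proves \eqref{eq:net}.

\smallskip
\emph{Step 2: A continuous sketch.} Let $\Pi:\ell^2(Z)\to\R^m$ be the map given by (T3) for $\mathcal P$. Then
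\begin{equation}\label{eq:m}
m\le Cs\log(2M)\le C\log(2M)\log^2|Z| .
\end{equation}
Let $F(u)$ be the average of the points $\Pi\pi$, $\pi\in\mathcal P$, with weights proportional to $\rho(\beta-\|\sqrt{\mu_u}-\pi\|_2)$. By \eqref{eq:net}, $F:U\to\R^m$ is well defined and continuous. Any two points of $\mathcal P$ with positive weight are within $2\beta$ of each other. Thus $\|F(u)-\Pi\pi\|_2\le4\beta$ for every $\pi$ with positive weight at $u$.

Suppose that $\|F(u)-F(u')\|_2\le\beta$, and let $\pi$ and $\pi'$ have positive weight at $u$ and $u'$, respectively. Then $\|\Pi\pi-\Pi\pi'\|_2\le9\beta$. Hence $\|\pi-\pi'\|_2\le18\beta$ and $\|\sqrt{\mu_u}-\sqrt{\mu_{u'}}\|_2\le20\beta$. Since $\|\sqrt{\mu_u}+\sqrt{\mu_{u'}}\|_2\le2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sketch}
\|F(u)-F(u')\|_2\le\beta\quad\Longrightarrow\quad\|\mu_u-\mu_{u'}\|_1\le40\beta=\tfrac1{12}.
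\end{equation}

\smallskip
\emph{Step 3: A continuous best response.} Put $\epsilon=1/(4(m+1))$. For $\gamma=0,\dots,m$, let $\mathcal V_\gamma$ be the family of closed cubes
\[
\frac{\beta}{\sqrt m}\Big(j+\frac{\gamma}{m+1}\mathbf 1+[\epsilon,1-\epsilon]^m\Big),\qquad j\in\mathbb Z^m .
\]
Each cube has Euclidean diameter at most $\beta$, and the cubes in one family are uniformly separated. A point $\xi\in\R^m$ misses the interiors of all cubes in $\mathcal V_\gamma$ only if some coordinate of $\sqrt m\,\xi/\beta$ is within $\epsilon$ of $\mathbb Z+\gamma/(m+1)$. Each of the $m$ coordinates has this property for at most one $\gamma$. So the interiors of the cubes in the $m+1$ families cover $\R^m$.

Let $\omega_\gamma(\xi)$ be proportional to the distance from $\xi$ to $\R^m\setminus\bigcup\mathcal V_\gamma$, normalised so that $\sum_\gamma\omega_\gamma=1$. These functions are continuous, and the closed support of $\omega_\gamma$ is $\bigcup\mathcal V_\gamma$.

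For each cube $V$ that meets $F(U)$, choose $u_V\in U$ with $F(u_V)\in V$, and let $h(V)$ minimise $\langle\mu_{u_V},a_h\rangle$ over $h$. For the other cubes let $h(V)=1$. Define $H_\gamma(\xi)=h(V)$ if $\xi\in V\in\mathcal V_\gamma$, and $H_\gamma(\xi)=1$ otherwise. Then $H_\gamma$ is locally constant on the closed support of $\omega_\gamma$, so
\[
\mathsf A(\xi)=\sum_{\gamma=0}^m\omega_\gamma(\xi)\,a_{H_\gamma(\xi)}
\]
is continuous. If $F(u)\in V$, then \eqref{eq:sketch} shows that for every $h$,
\[
\langle\mu_u,a_{h(V)}-a_h\rangle\le\langle\mu_{u_V},a_{h(V)}-a_h\rangle+\|\mu_u-\mu_{u_V}\|_1\le\tfrac1{12}.
\]
Taking convex combinations gives
\begin{equation}\label{eq:response}
\big\langle\mu_u,\mathsf A(F(u))-g\big\rangle\le\tfrac1{12}\qquad\text{for all }u\in U,\ g\in\conv\{a_h\}.
\end{equation}

\smallskip
\emph{Step 4: Iteration.} Given $g$, put $u_1=0$ and define, for $t=1,\dots,q$,
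\[
\xi_t=F(u_t),\qquad g_t=\mathsf A(\xi_t),\qquad u_{t+1}=u_t+\tfrac1{12}(g_t-g).
\]
The set $\conv\{\pm a_h\}$ contains $0$ and each $(g_t-g)/2$. Since $\Lambda=q/6$, every $u_t$ lies in $U$, so the recursion is well defined. By induction, each $\xi_t$ is a continuous function of $g$.

Let $\Phi_t=\sum_ze^{u_t(z)}$. We have $\|g_t-g\|_\infty\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. Together with \eqref{eq:response}, this gives
\[
\frac{\Phi_{t+1}}{\Phi_t}=\big\langle\mu_{u_t},e^{(g_t-g)/12}\big\rangle\le1+\frac1{144}+\frac1{144}.
\]
Hence $u_{q+1}(z)\le\log\Phi_{q+1}\le\log|Z|+2q/144\le3q/144$ for every $z$. Multiplying by $12/q$, we obtain
\begin{equation}\label{eq:average}
\frac1q\sum_{t=1}^qg_t(z)\le g(z)+\frac14 .
\end{equation}

Finally, let $K=q(m+1)$, which has the required size by \eqref{eq:m}. Let $E(g)$ be $(\xi_1,\dots,\xi_q)$, padded with zeros. Index the slots by pairs $(t,\gamma)$. The slot $(t,\gamma)$ has weight $\omega_\gamma(\xi_t)/q$ and occupant $H_\gamma(\xi_t)$, where $\xi_t$ denotes the $t$th block of $m$ coordinates of a point of $\R^K$. Then \eqref{eq:average} is exactly \eqref{eq:maurey}.
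\end{proof}

\subsection{Proof of Theorem \ref{thm:cure}}

Divide $[0,1]^d$ into closed cubic cells of side $1/\lceil2/\eta\rceil\le\eta/2$. Let $Z$ be the set of pairs $(Q,y)$, where $Q$ is a cell and $y\in\{0,1\}$. Then $\log|Z|\le Cd\log(2/\eta)$. Associate with each network $\phi$ its \emph{error vector} $a_\phi\in\{0,1\}^Z$, where $a_\phi(Q,y)=1$ if and only if $Q$ meets $\Err_y(\phi)$.

\begin{lemma}\label{lem:count}
The number $M$ of distinct error vectors of networks in $\mathcal H$ satisfies $\log(2M)\le Cb$.
\end{lemma}

\begin{proof}
Clearly $M\le|\mathcal H|$, so it suffices to show that $\log(2M)\le CW(W+\log|Z|)$. Let $N\le W$ be the number of hidden neurons. Fix $(Q,y)$ and one of the $2^N$ activation patterns. Replace each ReLU by the identity or by zero, according to the pattern. Every preactivation, and the output, then becomes an affine function of $x$ whose coefficients are polynomials of degree at most $L$ in the parameters.

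Consider the following conditions on $x$: it lies in $Q$, each preactivation has weakly the prescribed sign, and the output misclassifies $y$. They form a system of $2d+N+1$ weak linear inequalities. We have $a_\phi(Q,y)=1$ if and only if this system is feasible for some pattern. Its solution set is bounded, so it is feasible if and only if it has a vertex. By Cramer's rule, this is determined by the signs of the $d\times d$ minors of the coefficient matrix and the $(d+1)\times(d+1)$ minors of the augmented matrix. Each such minor is specified by a set of rows.

Thus $a_\phi$ is determined by the signs of at most $|Z|\,2^{2N+2d+1}$ polynomials of degree at most $(d+1)L$ in $W$ variables. Since $d,L,N\le W$, the claim follows from (T4).
\end{proof}

Choose networks $\phi_1,\dots,\phi_M\in\mathcal H$ representing the distinct error vectors $a_1,\dots,a_M$. Let $\theta_1,\dots,\theta_M\in\R^W$ be their parameters, and write $\phi(\,\cdot\,;\theta)$ for the network with parameters $\theta$. Apply Proposition \ref{prop:maurey} to $a_1,\dots,a_M$. By Lemma \ref{lem:count}, the resulting $K$ satisfies the bound in the theorem.

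\smallskip
\emph{The model.} If $a_h(Q,y)=0$, then $(2y-1)(\phi_h-1/2)$ has a positive minimum on the compact set $Q$. There are finitely many such triples $(h,Q,y)$. Hence there is $A>0$ such that
\begin{equation}\label{eq:gain}
a_h(Q,y)=0\quad\Longrightarrow\quad c\big(A(\phi_h(x)-\tfrac12)+\tfrac12\big)=y\ \text{ for all }x\in Q .
\end{equation}
The map $\xi\mapsto\theta_{h_\nu(\xi)}$ is continuous on the closed support of $w_\nu$. By Tietze's theorem it extends to a continuous map $\Theta_\nu:\R^K\to\R^W$. Define
\[
\bar\psi_\xi(x)=\sum_{\nu=1}^Kw_\nu(\xi)\,c\Big(A\big(\phi(x;\Theta_\nu(\xi))-\tfrac12\big)+\tfrac12\Big),\qquad
\psi_\xi(x)=c\big(2\bar\psi_\xi(x)-\tfrac12\big).
\]
The first $L-1$ hidden layers of $\psi_\xi$ consist of $K$ parallel copies of those of $(\mathbf N,L)$. The inner applications of $c$ form a hidden layer with $2K$ neurons, and the outer application forms one with two neurons. All weights and biases are continuous in $\xi$, and at most $CKW$ are used. This proves (ii).

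\smallskip
\emph{The training procedure.} For a training set $\T$, define $R_h(\T)$ by formula \eqref{eq:rad}, with $\Err_y(\phi)$ replaced by the union of the cells $Q$ for which $a_h(Q,y)=1$. This is a continuous function of the training points. If $\phi\in\mathcal H$ has error vector $a_h$, then every point of that union is within $\eta/2$ of $\Err_y(\phi)$. Consequently $R_h(\T)\ge\rad(\phi,\T)-\eta/2$. With $R^*=\sup_{\phi\in\mathcal H}\rad(\phi,\T)$, we obtain
\begin{equation}\label{eq:best}
\max_hR_h(\T)\ge R^*-\eta/2 .
\end{equation}
Let $g_\T$ be the average of the vectors $a_h$ with weights proportional to
\[
\rho\Big(R_h(\T)-\max_{h'}R_{h'}(\T)+\eta/2\Big).
\]
These numbers are continuous in $\T$ and have sum at least $\eta/2$. Thus $\Gamma(\T)=E(g_\T)$ is a continuous training procedure.

\smallskip
\emph{Stability.} Let $x\in[0,1]^d$ satisfy $\|x-x^j\|_\infty<R^*-\eta$, and let $Q$ be a cell containing $x$. By \eqref{eq:best}, each $h$ with positive weight has $R_h(\T)>R^*-\eta$. This forces $a_h(Q,y^j)=0$, since otherwise $R_h(\T)\le\|x-x^j\|_\infty$. Hence $g_\T(Q,y^j)=0$.

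Put $\xi=\Gamma(\T)$. By \eqref{eq:maurey}, the slots $\nu$ with $a_{h_\nu(\xi)}(Q,y^j)=1$ have total weight at most $1/4$. By \eqref{eq:gain}, every other slot of positive weight contributes the value $y^j$ to the average $\bar\psi_\xi(x)$. All contributions lie in $[0,1]$, so $|\bar\psi_\xi(x)-y^j|\le1/4$. Therefore $\psi_\xi(x)=y^j$, which proves (i). \qed

\subsection{Proof of Corollary \ref{cor:metric}}

Let $x_1,\dots,x_M$ be the centres of the balls, and let $Z=\{1,\dots,M\}$. Put $a_h(z)=1$ if $\dist(x_h,x_z)\ge3\eta$, and $a_h(z)=0$ otherwise. For $x\in X$, let $g_x$ be the average of the $a_h$ with weights proportional to $\rho(2\eta-\dist(x,x_h))$. Then $g_x$ is continuous in $x$, and $g_x(z)=0$ whenever $\dist(x,x_z)\le\eta$.

Consider the map $x\mapsto E(g_x)$ given by Proposition \ref{prop:maurey}. Suppose that $x$ and $x'$ have the same image $\xi$. Choose centres $x_z$ and $x_{z'}$ within $\eta$ of $x$ and $x'$, respectively. By \eqref{eq:maurey} at $z$ and at $z'$, slots of total weight at least $1/2$ have an occupant $h$ with $a_h(z)=a_h(z')=0$. For any such $h$, the centre $x_h$ is within $3\eta$ of both $x_z$ and $x_{z'}$. Hence $\dist(x,x')\le8\eta$. \qed

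\end{document}
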